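\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\rms}[1]{\left\Vert #1\right\Vert_{\mathrm{rms}}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Robust Density Control of Finite Heterogeneous Multi-Agent Systems: Exact Actuation Threshold and Optimal Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real swarm has finitely many agents, each with a limited speed and an unknown drift of its own. We study density regulation for $N$ first-order agents with nondegenerate Brownian noise in a periodic or reflecting box of dimension $n$. The inputs are bounded by $M$, and the unknown drifts are arbitrary nonanticipative processes bounded by $K$. Let $M_*$ be the least speed that holds the desired density stationary in the absence of disturbances. We prove that the worst-case asymptotic error can be made to vanish as $N\to\infty$ if and only if $M\ge K+M_*$. When the inequality is strict, a grid of local sliding-mode observers, combined with a velocity field planned once from the initial positions, keeps the mean density within $CN^{-1/(n+2)}$ of the target in $\LL^\infty$ after a fixed time. That time is independent of $N$, of the initial positions and of the disturbances. We also bound the fluctuations of the realized swarm. Finally, we show that no controller with the same input bound achieves a worst-case error of smaller order, even in $\LL^1$.
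\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} tasks assigned to robotic swarms, vehicle fleets and cell populations prescribe how the agents should be spread in space and leave individual destinations free. Density control takes advantage of this freedom. The population is replaced by the solution of an advection--diffusion equation, a velocity field is designed for that equation, and each agent applies the value of the field at its own position \cite{nikitin,ring,eren,zheng}.

Three features of a physical population are lost in this description. The number of agents is finite, their actuators saturate, and each is pushed by forces that the designer does not know. These features interact. An unknown drift must be inferred from noisy trajectories before it can be opposed, a small region contains few trajectories, and a bounded input cannot make up for a late reaction by being arbitrarily strong.

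In this paper we determine what can be achieved under all three constraints, for first-order agents with nondegenerate noise in a periodic or reflecting box. We find the exact input bound needed to reject all bounded drifts in the large-population limit. Above that bound, we find the exact order in $N$ of the smallest error that can be guaranteed.

\subsection{Related Work and Main Contributions}
Our starting point is the work of Maffettone, Salzano and di Bernardo \cite{source}, whose agent model we adopt. Their main result \cite[Theorems 1 and 3]{source} gives a switching feedback with global exponential convergence in $\LL^2$ for continuum models in dimension $n\le3$, in which the unknown drift is replaced by its constant extreme values. General drifts are addressed there by a comparison argument, which does not carry over from trajectories to densities (see Remark~\ref{rem:source}). No bound on the inputs is provided, and finite-population guarantees and local implementations are left open. The survey \cite{survey} also identifies finite-population certification as the leading open problem in this area.

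Other robustness results bound the residual error in terms of the size of the perturbation \cite{limited,zheng,pascual}, and distributed density estimation is developed in \cite{dilorenzo}. The closest finite-population theorem that we know is due to Kalise, Moschen and Pavliotis \cite[Theorem 4]{kalise}. For interacting agents on the torus under a memoryless feedback of finite rank, they bound the mean squared Wasserstein error by a decaying term, a sampling term, and a term quadratic in the disturbance bound. Their estimate holds for initial states near the target and up to times exponential in $N$, and its last term does not decrease with $N$. Using a controller with memory, we obtain bounds in density norms that are global, hold on an infinite horizon, and vanish as $N\to\infty$ for disturbances of fixed size. Sharp rates in $N$ are also known for the value functions of mean-field optimal control with known dynamics \cite{munoz}. Like our analysis, that work applies heat-kernel estimates to particles with arbitrary bounded adapted drifts.

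With input bound $M$, disturbance bound $K$, and the holding speed $M_*$ of the target defined in \eqref{eq:Mstar}, our contributions are the following.
\begin{itemize}
\item If $M>K+M_*$, the mean density of the $N$ agents can be brought within $CN^{-1/(n+2)}$ of the target in $\LL^\infty$ in a fixed time, and kept there, for all initial positions and all admissible disturbances. The fluctuations of the empirical measure are bounded as well (Theorem~\ref{th:main}). The feedback part of the controller has a sensing radius of order $N^{-1/(n+2)}$.
\item The threshold is exact. Robust regulation in the large-population limit remains possible for $M=K+M_*$ and is impossible for $M<K+M_*$ (Theorems~\ref{th:main} and~\ref{th:threshold}).
\item The order $N^{-1/(n+2)}$ is optimal in every $\LL^p$ norm, $1\le p\le\infty$, among all controllers bounded by $M$, including centralized and randomized ones with unlimited memory (Theorem~\ref{th:lower}).
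\end{itemize}
Unlike \cite{source}, we require a positive diffusion coefficient, and our controller is dynamic. The condition $M_*<\infty$ forces the target to be bounded away from zero, which is unavoidable with bounded inputs.

Several of our tools are classical. The observer is a spatially aggregated form of the integral sliding mode of Utkin and Shi \cite{utkin}, with the cloud-in-cell weights of particle--mesh methods \cite{hockney}. The bounding system uses the comparison technique of Ikeda and Watanabe \cite{ikeda}. The lower bound adapts Assouad's hypercube method \cite[Chapter 2]{tsybakov} to a closed loop; see \cite{dellamaestra} for minimax estimation from particle trajectories.

Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the objective. Section~\ref{sec:design} constructs and analyzes the controller, and Section~\ref{sec:limits} proves the two converse results. Section~\ref{sec:applications} contains examples, and Section~\ref{sec:conclusions} discusses what remains open.

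\section{Mathematical Modeling}\label{sec:model}
Let $n\ge1$, and let $\Omega$ be the torus $(\mathbb R/\mathbb Z)^n$ or the cube $[0,1]^n$. Other side lengths follow by scaling. The position $x_i\in\Omega$ of agent $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:agents}
\dd x_i=\dd y_i+\dd\Lambda_i,\qquad \dd y_i=(u_i+g_i)\,\dd t+\sqrt{2D}\,\dd W_i ,\qquad y_i(0)=0.
\end{equation}
Here $u_i$ is the input, $g_i$ is the unknown drift, and the $W_i$ are independent standard Wiener processes in $\mathbb R^n$. The term $\Lambda_i$ is the normal reflection at the faces of the cube, and is zero on the torus. The free displacement $y_i$ can be read from the trajectory, since $\dd y_i=\mathbf 1_{\{x_i\notin\partial\Omega\}}\dd x_i$. Initial positions are arbitrary and, unless stated otherwise, deterministic.

We use the weak formulation of \eqref{eq:agents}. On a filtered space with a reference probability $\PP^0$, let $(y_1,\dots,y_N)/\sqrt{2D}$ be a Wiener process, and obtain $x_i$ by wrapping or reflecting $x_i(0)+y_i$. A \emph{controller} $u=(u_i)$ and a \emph{disturbance} $g=(g_i)$ are bounded progressively measurable processes. On each finite horizon, the closed-loop law $\PP$ is the Girsanov transform of $\PP^0$ under which \eqref{eq:agents} holds. The closed loop is thus always well defined. The formulation includes every bounded Borel drift $g_i(t,x_1,\dots,x_N)$, as in \cite{source}, as well as drifts that depend on the past or on the state of the controller.

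The population is described by its empirical measure and its mean density,
\begin{equation}
\mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)},\qquad \rho^N_t=\E\mu_t .
\end{equation}
Subscripts $s,t$ denote time arguments, and we identify a measure with its density when it has one. We write $\langle\mu,f\rangle=\int f\,\dd\mu$, $\|\cdot\|_p$ for the norm of $\LL^p(\Omega)$, and $\rms{Z}=(\E|Z|^2)^{1/2}$. The symbols $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. On the torus, $x-y$ is the shortest representative of the difference. The positive constants $c,C$ may change from line to line. They never depend on $N$, on time, on the initial positions or on the disturbance.

Let $P_\tau=e^{\tau D\Delta}$ be the periodic or Neumann heat semigroup, and let $G_\tau(x,y)$ be its kernel. The method of images for $\tau\le1$ and the eigenfunction expansion for $\tau\ge1$ give $G_\tau\le C\max\{1,\tau^{-n/2}\}$ and
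\begin{equation}\label{eq:heat}
|\partial^lG_\tau(x,y)|\le C\tau^{-(n+l)/2}e^{-c\tau-c|x-y|^2/\tau},\qquad l=1,2,3,
\end{equation}
for every derivative $\partial^l$ of order $l$ in $(x,y)$. From \eqref{eq:heat} and the energy identity we have, for $1\le p\le\infty$,
\begin{equation}\label{eq:smoothing}
\|\nabla P_\tau f\|_p\le C\tau^{-1/2}e^{-c\tau}\|f\|_p,\qquad 2D\int_0^\infty\|\nabla P_\tau f\|_2^2\,\dd\tau\le\|f\|_2^2 .
\end{equation}
For bounded Borel $f$ and $s<t$, It\^o's formula gives
\begin{equation}\label{eq:ito}
f(x_i(t))=P_{t-s}f(x_i(s))+\int_s^t\nabla P_{t-r}f(x_i(r))\cdot\dd y_i(r).
\end{equation}
The reflection term drops out by the Neumann condition. The endpoint $r=t$ is reached by martingale convergence under $\PP^0$, and the identity passes to the equivalent law $\PP$. Under $\PP$, the part of the integral driven by $W_i$ is bounded, and so has mean zero.

\section{Problem Statement}\label{sec:problem}
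Given a probability density $\rd$ on $\Omega$, we look for controllers, one for each $N$, such that
\begin{equation}\label{eq:objective}
\lim_{N\to\infty}\ \limsup_{t\to\infty}\ \sup_g\|\rho^N_t-\rd\|_2=0 .
\end{equation}
We also ask how small the error can be made at finite $N$ and $t$. The following assumptions are in force throughout.

\begin{assumption}
The diffusion coefficient satisfies $D>0$. The disturbance satisfies $|g_i(t)|\le K$ for all $i$ and $t$, where $K>0$ is known.
\end{assumption}
\begin{assumption}
A controller is admissible if $|u_i(t)|\le M$ for all $i$ and $t$, where $M<\infty$ does not depend on $N$.
\end{assumption}

Let $\mathcal T$ be the linear span of the eigenfunctions of the Laplacian, that is, the trigonometric polynomials on the torus and the cosine polynomials on the cube. We define the \emph{holding speed} of the target as
\begin{equation}\label{eq:Mstar}
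M_*=\sup\Big\{D\langle\rd,\Delta\phi\rangle:\ \phi\in\mathcal T,\ \langle\rd,|\nabla\phi|\rangle\le1\Big\}\in[0,\infty].
\end{equation}
If $M_*<\infty$, the functional $\nabla\phi\mapsto-D\langle\rd,\Delta\phi\rangle$ has norm $M_*$ on a subspace of $\LL^1(\rd\dd x;\mathbb R^n)$. The Hahn--Banach theorem then provides a Borel field $v_*$ with
\begin{equation}\label{eq:vstar}
|v_*|\le M_*,\qquad \langle\rd,D\Delta\phi+v_*\cdot\nabla\phi\rangle=0\quad\text{for all }\phi\in\mathcal T .
\end{equation}
Conversely, any field satisfying the identity in \eqref{eq:vstar} has supremum norm at least $M_*$. Hence $M_*$ is the least speed that makes $\rd$ stationary when there is no disturbance.

\begin{remark}\label{rem:Mstar}
If $\rd$ is positive and Lipschitz, the field $D\nabla\log\rd$ satisfies the identity in \eqref{eq:vstar}. Therefore $M_*\le D\|\nabla\log\rd\|_\infty$.
\end{remark}

\begin{remark}[Constant drifts are not the worst case]\label{rem:source}
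Take the circle, $\rd=1$ and $e=1-\rho$. The law of \cite{source} chooses the velocity $U$ so that $\partial_x(\rho U)=-k_pe-k_s\operatorname{sign}(e)+\alpha(t)$, and in this periodic case any constant $k_s>0$ is allowed there. Under a drift field $g(x)$ the error solves $\partial_te=\partial_x(\rho U)+\partial_x(\rho g)+D\partial_x^2e$. For $g=K\sin\omega x$ with $\omega\in2\pi\mathbb N$, every weak solution satisfies
\[
\frac{\dd}{\dd t}\int_\Omega e\cos\omega x\,\dd x\ge\frac{K\omega}{2}-k_s-(k_p+K\omega+D\omega^2)\|e\|_2 .
\]
If $K\omega>2k_s$, this is incompatible with $\|e\|_2\to0$. Convergence under the drifts $\pm K$ therefore does not imply convergence under all drifts bounded by $K$.
\end{remark}

\section{Control Design}\label{sec:design}
We first prove estimates that hold for any bounded drifts. We then introduce a disturbance-free macroscopic model and measure the defect of the swarm with respect to it. Next, we build a feedback that makes this defect small. Finally, we steer the macroscopic model to the target.

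\subsection{Bounding system}
In this subsection the total drifts $b_i=u_i+g_i$ are any progressively measurable processes with $|b_i|\le B$, where $B>0$, and the initial positions may be random. We fix $\tau_0>0$. Constants depend only on $n,D,B,\tau_0$.

\begin{lemma}[Occupancy]\label{lem:occupancy}
Let $t\ge\tau_0$, $\xi\in\Omega$ and $0<\delta\le1$. The events $\{|x_i(t)-\xi|_\infty\le\delta\}$, $i=1,\dots,N$, contain independent events whose common probability is at least $c\delta^n$.
\end{lemma}
\begin{proof}
Let $r_{il}\le1$ be the distance between the $l$-th coordinates of $x_i$ and $\xi$. By Tanaka's formula,
\[
\dd r_{il}=\beta_{il}\,\dd t+\sqrt{2D}\,\dd\widetilde W_{il}+\dd L_{il}-\dd L'_{il},\qquad|\beta_{il}|\le B,
\]
where $\dd\widetilde W_{il}=\pm\dd W_{il}$ with a predictable sign. The processes $L_{il},L'_{il}$ are continuous and nondecreasing, and $L_{il}$ grows only when $r_{il}=0$. The term $L'_{il}$ comes from the walls or from the antipodal point. By L\'evy's characterization, the $\widetilde W_{il}$ are independent Wiener processes.

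On $[t-\tau_0,t]$ consider the bounding system
\[
\dd\bar r_{il}=B\,\dd t+\sqrt{2D}\,\dd\widetilde W_{il}+\dd\bar L_{il},\qquad\bar r_{il}(t-\tau_0)=1,
\]
where $\bar L_{il}$ reflects at zero. The difference $r_{il}-\bar r_{il}$ has finite variation and cannot increase while it is positive. Hence $r_{il}\le\bar r_{il}$.

The variables $\bar r_{il}(t)$ are independent. By the transition law of reflected Brownian motion with drift \cite[Chapter 3]{harrison}, their distribution function is
\[
H(\delta)=\Phi(\delta/\varsigma-w)-e^{B\delta/D}\Phi(-\delta/\varsigma-w),\qquad\varsigma=\sqrt{2D\tau_0},\quad w=(1+B\tau_0)/\varsigma,
\]
where $\Phi$ is the standard normal distribution function. The inequality $\Phi(-w)<\Phi'(w)/w$ gives $H'(0)=2\Phi'(w)/\varsigma-(B/D)\Phi(-w)>0$. Since $H$ is nondecreasing, $H(\delta)\ge c\delta$ on $[0,1]$. The events $\{\max_l\bar r_{il}(t)\le\delta\}$ have the required properties.
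\end{proof}

\begin{lemma}[Densities and second moments]\label{lem:density}
For $t\ge\tau_0$, each $x_i(t)$ has a $\frac12$-H\"older density with values in $[c,C]$ and H\"older constant at most $C$. For bounded Borel $f$,
\begin{equation}\label{eq:moment}
\rms{\langle\mu_t,f\rangle}\le C\big(\|f\|_1+N^{-1/2}\|f\|_2\big).
\end{equation}
If moreover $|f|\le1$, $\int_\Omega f\,\dd x=0$, and $f$ is supported in a cube of side $2h$, then
\begin{equation}\label{eq:cancel}
\rms{\langle\mu_t,f\rangle}\le C\big(h^{n+1/4}+N^{-1/2}h^{n/2}\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\varrho_t$ be the law of $x_i(t)$, and put $\tau=\min\{\tau_0/4,1\}$ and $q=2n/(2n-1)$. For $t\ge\tau$, remove the drift of agent $i$ on $[t-\tau,t]$ by Girsanov's theorem. The likelihood ratio has moment of order $2n$ bounded by $C$, so H\"older's inequality gives
\[
\E|f(x_i(t))|\le C\big\|P_\tau|f|^q\big\|_\infty^{1/q}\le C\|f\|_q .
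\]
Thus $\|\varrho_t\|_{2n}\le C$ for $t\ge\tau$. Taking expectations in \eqref{eq:ito} yields
\begin{equation}\label{eq:duhamel}
\varrho_t(y)=P_\tau\varrho_{t-\tau}(y)+\int_0^\tau\E\big[\nabla_xG_r(x_i(t-r),y)\cdot b_i(t-r)\big]\dd r .
\end{equation}
By \eqref{eq:heat}, $\|\nabla_xG_r(\cdot,y)\|_q\le Cr^{-3/4}$. Hence $\|\varrho_t\|_\infty\le C$ for $t\ge2\tau$. Again by \eqref{eq:heat},
\[
\|\nabla_xG_r(\cdot,y)-\nabla_xG_r(\cdot,y')\|_1\le C\min\{r^{-1/2},|y-y'|r^{-1}\}\le C|y-y'|^{1/2}r^{-3/4}.
\]
Inserting this into \eqref{eq:duhamel} gives the H\"older bound for $t\ge3\tau$. Letting $\delta\to0$ in Lemma~\ref{lem:occupancy} gives $\varrho_t\ge c$.

For $i\ne i'$, the pair $(x_i,x_{i'})$ is a single agent of the same type in $\Omega^2$. Its density $\varrho^{ii'}_t$ is therefore also bounded and $\frac12$-H\"older. Expanding the square,
\[
\E\langle\mu_t,f\rangle^2\le\frac CN\|f\|_2^2+\frac1{N^2}\sum_{i\ne i'}\iint f(x)f(x')\varrho^{ii'}_t(x,x')\,\dd x\,\dd x' .
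\]
Each double integral is at most $C\|f\|_1^2$, which proves \eqref{eq:moment}. If $f$ has zero integral, we may subtract from $\varrho^{ii'}_t$ its value at a point of the support of $f(x)f(x')$. Each double integral is then at most $Ch^{2n+1/2}$, which proves \eqref{eq:cancel}.
\end{proof}

\subsection{Macroscopic model}
For a deterministic Borel field $v_t(x)$ with $|v|\le V$, the \emph{nominal model} is
\begin{equation}\label{eq:nominal}
\partial_t\rho+\nabla\cdot(\rho v)=D\Delta\rho ,
\end{equation}
with periodic or zero-flux boundary conditions. A solution is a weakly continuous curve of probability measures satisfying $\frac{\dd}{\dd t}\langle\rho_t,\phi\rangle=\langle\rho_t,D\Delta\phi+v_t\cdot\nabla\phi\rangle$ in integrated form for all $\phi\in\mathcal T$. The law of one agent with drift $v$ is a solution, for any initial law.

For any weakly continuous curve $\pi$ of probability measures and any bounded Borel $f$, define the \emph{defect}
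\begin{equation}\label{eq:defect}
R^\pi_t(f)=\langle\pi_t,f\rangle-\langle\pi_0,P_tf\rangle-\int_0^t\langle\pi_s,v_s\cdot\nabla P_{t-s}f\rangle\,\dd s .
\end{equation}
Solutions of \eqref{eq:nominal} have zero defect. For $f\in\mathcal T$ this follows by testing with $P_{t-s}f$. It extends to all $f$ because $R_t^\pi$ is a finite signed measure and $\mathcal T$ is dense in the continuous functions.

\begin{lemma}[Propagation of the defect]\label{lem:duality}
For each initial law, \eqref{eq:nominal} has a unique solution. There are $C,\lambda>0$, depending only on $n,D,V$, with the following properties.
\begin{enumerate}
\item[(i)] Any two solutions satisfy $\|\rho_t-\rho'_t\|_\infty\le Ce^{-\lambda t}$ for $t\ge1$.
\item[(ii)] For $t>0$ and bounded Borel $f$, there are bounded Borel functions $F_s$, $0\le s<t$, which vanish wherever $v_s$ does and satisfy
\begin{equation}\label{eq:Fbound}
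\|F_s\|_p\le C(t-s)^{-1/2}e^{-\lambda(t-s)}\|f\|_p,\qquad p=1,2 .
\end{equation}
For every curve $\pi$, the solution $\rho$ with $\rho_0=\pi_0$ obeys
\begin{equation}\label{eq:duality}
\langle\pi_t-\rho_t,f\rangle=R^\pi_t(f)+\int_0^tR^\pi_s(F_s)\,\dd s .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the Volterra equation
\begin{equation}\label{eq:volterra}
F_s=v_s\cdot\nabla P_{t-s}f+\int_s^tv_s\cdot\nabla P_{r-s}F_r\,\dd r .
\end{equation}
By \eqref{eq:smoothing}, the $l$-th term of its Neumann series has $\LL^p$ norm at most $C^l(t-s)^{l/2-1}\|f\|_p/\Gamma(l/2)$ for $l\ge1$. For $p=\infty$ this bound holds pointwise. The series therefore gives the unique solution with $\sup_{s,x}(t-s)^{1/2}|F_s(x)|<\infty$, and
\begin{equation}\label{eq:Fshort}
\|F_s\|_p\le C(t-s)^{-1/2}\|f\|_p\qquad\text{for }t-s\le2,\ 1\le p\le\infty .
\end{equation}
Set $\phi_s=P_{t-s}f+\int_s^tP_{r-s}F_r\,\dd r$. Substituting \eqref{eq:defect}, exchanging the time integrals and using \eqref{eq:volterra}, we obtain
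\[
R^\pi_t(f)+\int_0^tR^\pi_s(F_s)\,\dd s=\langle\pi_t,f\rangle-\langle\pi_0,\phi_0\rangle .
\]
For a solution of \eqref{eq:nominal} this says that $\langle\rho_t,f\rangle=\langle\rho_0,\phi_0\rangle$. Uniqueness and \eqref{eq:duality} follow.

For $r<t$, the restriction of $(F,\phi)$ to $[0,r)$ solves the same problem with terminal time $r$ and terminal datum $\phi_r$. Consequently $\phi_s(x)=\langle\rho^{s,x}_r,\phi_r\rangle$ for $s<r\le t$, where $\rho^{s,x}$ is the solution issued from $\delta_x$ at time $s$. By Lemma~\ref{lem:density}, $c\le\rho^{s,x}_{s+1}\le C$. It follows that $\|\phi_{t-1}\|_\infty\le C\|f\|_1$. It also follows that the oscillation $\osc=\sup-\inf$ satisfies $\osc\phi_s\le\osc\phi_r$ and $\osc\phi_{r-1}\le(1-c)\osc\phi_r$. Therefore
\[
\osc\phi_r\le Ce^{-\lambda(t-r)}\|f\|_1\qquad\text{for }0\le r\le t-1 .
\]
Since $|\langle\rho_t-\rho_t',f\rangle|\le\osc\phi_0$, this proves (i).

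Adding a constant to the terminal datum does not change $F$. For $s\le t-2$, the bound \eqref{eq:Fshort} with terminal time $s+1$ thus gives $\|F_s\|_\infty\le C\osc\phi_{s+1}$. As $\Omega$ has unit volume, \eqref{eq:Fbound} follows after decreasing $\lambda$.
\end{proof}

\subsection{Microscopic control design}
Fix a gain $k\ge K$, and put
\begin{equation}\label{eq:mesh}
\gamma=\begin{cases}1/(n+2),&k>K,\\ 1/(2n+4),&k=K,\end{cases}\qquad h=\frac1{\max\{3,\lfloor N^\gamma\rfloor\}} .
\end{equation}
For $N\ge3^{1/\gamma}$ we have $N^{-\gamma}\le h\le2N^{-\gamma}$, and in particular $Nh^{n+2}\ge1$.

Let $\xi_j$ be the points of the grid $h\mathbb Z^n$ in $\Omega$, including those on the boundary. To each we attach the weight $\chi_j(x)=\prod_{l=1}^n(1-|x_l-\xi_{j,l}|/h)_+$, where $l$ indexes coordinates. Let $Q_j\subset\Omega$ be its support. The weights satisfy
\begin{equation}\label{eq:hats}
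\sum_j\chi_j(x)=1,\qquad\sum_j\chi_j(x)(x-\xi_j)=0,\qquad\int_\Omega\chi_j(x)(x-\xi_j)\,\dd x=0\ \text{ if }\xi_j\notin\partial\Omega .
\end{equation}

Each node stores a vector $z_j\in\mathbb R^n$, initially zero. With the saturation $\sigma(z)=kz/\max\{1,|z|\}$, the controller is
\begin{subequations}\label{eq:controller}
\begin{align}
u_i&=v_t(x_i)-\sum_j\chi_j(x_i)\sigma(z_j),\label{eq:input}\\
\dd z_j&=\sum_i\chi_j(x_i)\big[\dd y_i-u_i\,\dd t-\sigma(z_j)\,\dd t\big]-z_j\,\dd t .\label{eq:observer}
\end{align}
\end{subequations}
It satisfies $|u_i|\le V+k$. Each agent communicates with at most $2^n$ nodes, and each node only with the agents in $Q_j$. Under $\PP^0$, \eqref{eq:observer} is a globally Lipschitz equation for $(z_j)$, forced additively by the continuous processes $\sum_i\int\chi_j(x_i)\,\dd y_i$. It therefore has a unique adapted solution. In closed loop,
\begin{equation}\label{eq:z}
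\dd z_j+z_j\,\dd t=\sum_i\chi_j(x_i)\big[(g_i-\sigma(z_j))\,\dd t+\sqrt{2D}\,\dd W_i\big].
\end{equation}
Thus $z_j$ accumulates the uncompensated displacement of all agents near $\xi_j$. For $k>K$, the next proof shows that it is of order one after a short transient, although about $Nh^n$ agents contribute to it.

\begin{lemma}[Observer bound]\label{lem:observer}
Let $\tau_0>0$ and $N\ge3^{1/\gamma}$. There is $C=C(n,D,K,k,V,\tau_0)$ such that, for every node,
\begin{equation}\label{eq:zbound}
\frac{\rms{z_j(t)}}{Nh^n}\le Ch\quad\text{for }t\ge0,\qquad\frac{\rms{z_j(t)}}{Nh^n}\le Ch^2\quad\text{for }t\ge\tau_0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $z=z_j$ and $\nu=\sum_i\chi_j(x_i)$, so that $\sum_i\chi_j(x_i)^2\le\nu\le N$. The coefficients on the right of \eqref{eq:z} are bounded. Hence $z$ has all exponential moments, and the stochastic integrals below have mean zero.

Suppose that $k=K$. Then $z\cdot(g_i-\sigma(z))\le K$, so $\frac{\dd}{\dd t}\E|z|^2\le CN-2\E|z|^2$. This gives $\rms z\le C\sqrt N$, and \eqref{eq:zbound} follows because $N^{-1/2}\le h^{n+2}$ in this case.

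Suppose now that $k>K$, so that $1\le Nh^{n+2}\le2^{n+2}$. Let $w=\sqrt{1+|z|^2}$ and $\Psi_\alpha=e^{\alpha w}$, where $0<\alpha\le\alpha_0:=(k-K)/(2D)$. By It\^o's formula, the drift of $\Psi_\alpha$ is at most
\begin{equation}\label{eq:drift}
\alpha\Psi_\alpha\Big[\nu\Big(K-\frac{\sigma(z)\cdot z}{w}+D\alpha+\frac{Dn}{w}\Big)-\frac{|z|^2}{w}\Big]\le(1+\nu)(C-c\Psi_\alpha),
\end{equation}
with constants depending on $\alpha$. The inequality holds because the coefficient of $\nu$ in the bracket tends to $K-k+D\alpha<0$ as $|z|\to\infty$. In particular $\frac{\dd}{\dd t}\E\Psi_{\alpha_0}\le CN-c\,\E\Psi_{\alpha_0}$, and so
\begin{equation}\label{eq:crude}
\E\Psi_{\alpha_0}(t)\le CN\qquad\text{for all }t\ge0 .
\end{equation}
This implies $\E|z|^{n+2}\le CN$, hence $\rms z\le C/h$, which is the first bound in \eqref{eq:zbound}.

For the second bound, let $t\ge\tau_0/2$. Lemma~\ref{lem:density} gives $\E\nu\le CNh^n$. We have $\chi_j(x)\ge2^{-n}$ when $|x-\xi_j|_\infty\le h/2$. By Lemma~\ref{lem:occupancy}, $2^n\nu$ therefore dominates a binomial variable with mean at least $cNh^n$. By Chebyshev's inequality, there is $c_1>0$ such that the event $\mathcal B=\{\nu<c_1Nh^n\}$ has probability at most $C/(Nh^n)\le Ch^2$.

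Take $p=(n+4)/2$ and $\alpha=\alpha_0/p$. H\"older's inequality and \eqref{eq:crude} give
\[
\E[\Psi_\alpha\mathbf 1_{\mathcal B}]\le Ch^{-(n+2)/p}h^{2(1-1/p)}=C .
\]
Thus $\E[\nu\Psi_\alpha]\ge c_1Nh^n(\E\Psi_\alpha-C)$, and \eqref{eq:drift} yields
\[
\frac{\dd}{\dd t}\E\Psi_\alpha\le Nh^n(C-c\,\E\Psi_\alpha)\qquad\text{for almost every }t\ge\tau_0/2 .
\]
For $t\ge\tau_0$ we conclude that $\E\Psi_\alpha\le C+CNe^{-cNh^n}\le C$, since $Nh^n\ge N^{2/(n+2)}$. Hence $\rms z\le C$, as required.
\end{proof}

\subsection{Closed-loop analysis and extensions}
We first show that the disturbed agents reproduce the nominal model, uniformly in time.

\begin{theorem}[Robust realization of the nominal model]\label{th:tracking}
Let $k\ge K$ and $t_0>0$. Let $v$ be a deterministic Borel field with $|v|\le V$ and $v_t=0$ for $t<t_0$, and let $\rho^v$ solve \eqref{eq:nominal} with $\rho^v_0=\mu_0$. Under \eqref{eq:controller}, for all $N$, all initial positions, all disturbances, all $t\ge t_0$ and all bounded Borel $f$,
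\begin{align}
\|\rho^N_t-\rho^v_t\|_\infty&\le CN^{-\gamma},\label{eq:track1}\\
\rms{\langle\mu_t-\rho^v_t,f\rangle}&\le C\big(N^{-\gamma}\|f\|_1+N^{-1/2}\|f\|_2\big).\label{eq:track2}
\end{align}
Here $\gamma$ is given by \eqref{eq:mesh} and $C=C(n,D,K,k,V,t_0)$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lem:density} and~\ref{lem:observer} with $\tau_0=t_0/2$. For any bounded range of $N$, both claims follow from Lemma~\ref{lem:density}. We may therefore assume that $N\ge3^{1/\gamma}$ and $h^2\le t_0/2$.

\emph{Step 1: reduction to the defect.} Write $R_t=R^\mu_t$. We shall prove that, for $t\ge t_0$,
\begin{equation}\label{eq:goal}
|\E R_t(f)|\le Ch\|f\|_1,\qquad\rms{R_t(f)}\le C\big(h\|f\|_1+N^{-1/2}\|f\|_2\big).
\end{equation}
This suffices. In \eqref{eq:duality} the functions $F_s$ are deterministic and vanish for $s<t_0$, and the factor in \eqref{eq:Fbound} has a time integral bounded independently of $t$. Hence \eqref{eq:goal} gives \eqref{eq:track2}. It also gives $|\langle\rho^N_t-\rho^v_t,f\rangle|\le Ch\|f\|_1$, which is \eqref{eq:track1}.

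Put $a_s=\nabla P_{t-s}f$. By \eqref{eq:ito} and \eqref{eq:input},
\begin{equation}\label{eq:R}
R_t(f)=\frac1N\sum_i\int_0^ta_s(x_i)\cdot\Big[\Big(g_i-\sum_j\chi_j(x_i)\sigma(z_j)\Big)\dd s+\sqrt{2D}\,\dd W_i\Big].
\end{equation}
We split this integral at $t'=t-h^2\ge t_0/2$.

\emph{Step 2: the interval $[t',t]$.} The drift part is at most $(K+k)\int_{t'}^t\langle\mu_s,|a_s|\rangle\dd s$ in absolute value. By Lemma~\ref{lem:density} and \eqref{eq:smoothing}, this quantity has mean at most $Ch\|f\|_1$ and root mean square at most $Ch(\|f\|_1+N^{-1/2}\|f\|_2)$. The martingale part has mean zero and variance
\[
\frac{2D}N\int_{t'}^t\langle\rho^N_s,|a_s|^2\rangle\,\dd s\le\frac CN\|f\|_2^2 .
\]
It remains to show that the contribution of $[0,t']$ has root mean square at most $Ch\|f\|_1$.

\emph{Step 3: decomposition on $[0,t']$.} Let $\tilde a_s=a_s-\sum_j\chi_j\,a_s(\xi_j)$ be the interpolation error. By \eqref{eq:z}, the contribution of $[0,t']$ to \eqref{eq:R} equals $S_1+S_2-S_3$, where
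\begin{align*}
S_1&=\frac1N\sum_j\int_0^{t'}a_s(\xi_j)\cdot(\dd z_j+z_j\,\dd s),\\
S_2&=\frac1N\sum_i\int_0^{t'}\tilde a_s(x_i)\cdot\big(g_i\,\dd s+\sqrt{2D}\,\dd W_i\big),\\
S_3&=\sum_j\int_0^{t'}\sigma(z_j)\cdot\big\langle\mu_s,\chi_j\,(a_s-a_s(\xi_j))\big\rangle\,\dd s .
\end{align*}
Write $\tau=t-s\ge h^2$ and $A_{j,l}=\sup_{Q_j}|\nabla^lP_\tau f|$. For $l=1,2,3$ we have
\begin{equation}\label{eq:sums}
h^n\sum_jA_{j,l}\le C\tau^{-l/2}e^{-c\tau}\|f\|_1,\qquad h^n\sum_{\xi_j\in\partial\Omega}A_{j,2}\le Ch\,\tau^{-3/2}e^{-c\tau}\|f\|_1 .
\end{equation}
To see this, apply \eqref{eq:heat} and note that $h^n\sum_j\sup_{x\in Q_j}e^{-c|x-y|^2/\tau}$ is a product of $n$ one-dimensional sums, each at most $C(h+\sqrt\tau)\le C\sqrt\tau$. For the nodes on a given face, one of the factors is at most $h$.

On the initial interval $s\le t_0/2$, where Lemma~\ref{lem:density} is not available, we have $\tau\ge t_0/2$ and therefore
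\begin{equation}\label{eq:early}
\|\nabla^lP_\tau f\|_\infty\le C\|f\|_1,\qquad l=1,2,3 .
\end{equation}

\emph{Step 4: the term $S_1$.} Since $\partial_sa_s=-D\Delta a_s$ and $z_j(0)=0$, integration by parts gives
\[
S_1=\frac1N\sum_j\Big[a_{t'}(\xi_j)\cdot z_j(t')+\int_0^{t'}(a_s+D\Delta a_s)(\xi_j)\cdot z_j(s)\,\dd s\Big].
\]
We use \eqref{eq:sums}, with the first bound in \eqref{eq:zbound} for $s\le t_0/2$ and the second bound afterwards. This yields
\[
\rms{S_1}\le C\Big[h^2\cdot h^{-1}+h+h^2\int_{h^2}^\infty(\tau^{-1/2}+\tau^{-3/2})e^{-c\tau}\dd\tau\Big]\|f\|_1\le Ch\|f\|_1 .
\]

\emph{Step 5: the term $S_2$.} Expand $a_s(\xi_j)$ to first order about $x$. The first two identities in \eqref{eq:hats} then give $|\tilde a_s(x)|\le Ch^2\sum_j\chi_j(x)A_{j,3}$. For $s\ge t_0/2$, \eqref{eq:moment} and $Nh^n\ge1$ give
\begin{equation}\label{eq:mass}
\rms{\langle\mu_s,\chi_j\rangle}\le Ch^n .
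\end{equation}
Using \eqref{eq:early} before $t_0/2$ and \eqref{eq:sums} afterwards, we obtain
\[
\int_0^{t'}\rms{\langle\mu_s,|\tilde a_s|\rangle}\dd s\le Ch^2\Big[1+\int_{h^2}^\infty\tau^{-3/2}\dd\tau\Big]\|f\|_1\le Ch\|f\|_1 .
\]
This bounds the drift part of $S_2$. By \eqref{eq:heat}, $\|\tilde a_s\|_\infty\le2\|a_s\|_\infty\le Ch^{-n-1}\|f\|_1$. The martingale part therefore has variance
\[
\frac{2D}N\int_0^{t'}\E\langle\mu_s,|\tilde a_s|^2\rangle\,\dd s\le\frac{C}{Nh^n}\|f\|_1^2\le Ch^2\|f\|_1^2 .
\]

\emph{Step 6: the term $S_3$.} By \eqref{eq:early} and $|\sigma|\le k$, the interval $s\le t_0/2$ contributes at most $Ch\|f\|_1$. For $s\ge t_0/2$, Taylor's formula about $\xi_j$ gives
\[
\big|\langle\mu_s,\chi_j(a_s-a_s(\xi_j))\rangle\big|\le A_{j,2}\big|\langle\mu_s,\chi_j\,(x-\xi_j)\rangle\big|+Ch^2A_{j,3}\langle\mu_s,\chi_j\rangle .
\]
At an interior node, the last identity in \eqref{eq:hats} lets us apply \eqref{eq:cancel} to each component of $\chi_j(x)(x-\xi_j)/h$. Since $Nh^{n+2}\ge1$, the result is
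\[
\rms{\langle\mu_s,\chi_j\,(x-\xi_j)\rangle}\le Ch^{n+5/4}.
\]
At a boundary node, \eqref{eq:mass} bounds the same quantity by $Ch^{n+1}$. Summing over the nodes with \eqref{eq:sums}, we find
\[
\rms{S_3}\le C\Big[h+\int_{h^2}^\infty\big(h^{5/4}\tau^{-1}+h^2\tau^{-3/2}\big)e^{-c\tau}\dd\tau\Big]\|f\|_1\le C\big[h+h^{5/4}\log(1/h)\big]\|f\|_1 .
\]
The right-hand side is at most $Ch\|f\|_1$, which completes the proof of \eqref{eq:goal}.
\end{proof}

It remains to choose the nominal field. This gives our main result.

\begin{theorem}[Global fixed-time regulation of a finite population]\label{th:main}
Let $\rd$ be a probability density with $M_*<\infty$.
\begin{enumerate}
\item[(a)] Let $M>K+M_*$. There are $T,C$, depending only on $n,D,K,M,M_*$, with the following property. For every $N$ and all initial positions, $k$ and $v$ can be chosen so that \eqref{eq:controller} is admissible and, for every disturbance, every $t\ge T$ and every bounded Borel $f$,
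\begin{align}
\|\rho^N_t-\rd\|_\infty&\le CN^{-1/(n+2)},\label{eq:main1}\\
\rms{\langle\mu_t-\rd,f\rangle}&\le C\big(N^{-1/(n+2)}\|f\|_1+N^{-1/2}\|f\|_2\big).\label{eq:main2}
\end{align}
Any prescribed $T>0$ can be attained if $M$ exceeds a constant depending on $n,D,K,M_*,T$. In that case $C$ also depends on $T$.
\item[(b)] Let $M\ge K+M_*$. The choice $k=M-M_*$, $v_t=v_*\mathbf 1_{\{t\ge1\}}$, which does not use the initial positions, is admissible. For all $N$, initial positions and disturbances it gives
\[
\|\rho^N_t-\rd\|_\infty\le C\big(e^{-\lambda t}+N^{-\gamma}\big),\qquad t\ge1 .
\]
Here $C,\lambda>0$ depend only on $n,D,K,M,M_*$. The exponent is $\gamma=1/(n+2)$ if $M>K+M_*$, and $\gamma=1/(2n+4)$ if $M=K+M_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:vstar}, $\rd$ is a stationary solution of \eqref{eq:nominal} with field $v_*$. By uniqueness it is the law of an agent with drift $v_*$, so Lemma~\ref{lem:density} gives $c\le\rd\le C$.

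Fix $t_0>0$, and let $\bar\rho$ solve \eqref{eq:nominal} from $\mu_0$ with field $v_*\mathbf 1_{\{t\ge t_0\}}$. Put $e_t=\bar\rho_t-\rd$. Lemma~\ref{lem:density} and Lemma~\ref{lem:duality}(i), the latter applied from time $t_0$, give
\begin{equation}\label{eq:relax}
\bar\rho_t\ge c,\qquad\|e_t\|_\infty\le Ce^{-\lambda t}\qquad\text{for }t\ge t_0 ,
\end{equation}
with constants depending only on $n,D,M_*,t_0$. Part (b) follows from Theorem~\ref{th:tracking} with $t_0=1$.

For part (a), define $J_t=-D\int_0^\infty\nabla P_\tau e_t\,\dd\tau$ for $t\ge t_0$. By \eqref{eq:smoothing}, $\|J_t\|_\infty\le C\|e_t\|_\infty$. Since $e_t$ has zero integral, every $\phi\in\mathcal T$ satisfies
\begin{equation}\label{eq:flux}
\int_\Omega J_t\cdot\nabla\phi\,\dd x=\int_0^\infty\frac{\dd}{\dd\tau}\langle e_t,P_\tau\phi\rangle\,\dd\tau=-\langle e_t,\phi\rangle .
\end{equation}
Let $T\ge2t_0$. Let $\beta(t)$ equal $1$ on $[0,T/2]$, equal $0$ on $[T,\infty)$, and be affine in between. Set
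\begin{equation}\label{eq:plan}
\rho_t=\beta\bar\rho_t+(1-\beta)\rd,\qquad v_t=v_*\mathbf 1_{\{t\ge t_0\}}+\frac2T\,\frac{J_t}{\rho_t}\,\mathbf 1_{\{T/2\le t<T\}} .
\end{equation}
For almost every $t\ge t_0$,
\[
\frac{\dd}{\dd t}\langle\rho_t,\phi\rangle=\langle\rho_t,D\Delta\phi+v_*\cdot\nabla\phi\rangle+\dot\beta\,\langle e_t,\phi\rangle=\langle\rho_t,D\Delta\phi+v_t\cdot\nabla\phi\rangle ,
\]
where the second equality uses \eqref{eq:flux}. Before $t_0$ we have $\rho=\bar\rho$ and $v=0$. Hence $\rho=\rho^v$, and $\rho^v_t=\rd$ for all $t\ge T$. By \eqref{eq:relax},
\[
|v|\le M_*+C_0T^{-1}e^{-\lambda T/2},\qquad C_0=C_0(n,D,M_*,t_0).
\]

Let $\varepsilon=(M-K-M_*)/2$ and $k=K+\varepsilon$. Take $t_0=1$, and take $T\ge2$ so large that $C_0T^{-1}e^{-\lambda T/2}\le\varepsilon$. Then $|u_i|\le M$, and Theorem~\ref{th:tracking} gives \eqref{eq:main1} and \eqref{eq:main2}. If $T$ is prescribed, take $t_0=T/2$. The same inequality then holds for all sufficiently large $M$.
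\end{proof}

\begin{remark}[Accuracy of a single run]
Let $Q\subset\Omega$ be a cube of side $N^{-1/(n+2)}$, and take $f=\mathbf 1_Q/|Q|$ in \eqref{eq:main2}. The two terms on the right are then equal. The height of the observed histogram on $Q$ thus differs from the average of $\rd$ on $Q$ by at most $CN^{-1/(n+2)}$ in root mean square, uniformly in $Q$ and $t\ge T$.
\end{remark}

\begin{remark}[Moving and vanishing targets]
Theorem~\ref{th:tracking} allows time-varying fields, so it also covers the tracking of any trajectory of \eqref{eq:nominal} that meets its hypotheses. The proof of Theorem~\ref{th:main} shows that $M_*=\infty$ for targets that are not bounded away from zero. If such a target lies in $\LL^2$, it can still be approached to any fixed accuracy, for large $M$ and $N$, by regulating to the smooth positive density $P_\delta\rd$ with $\delta$ small.
\end{remark}

\section{Fundamental Limits}\label{sec:limits}
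We now show that the input bound and the exponent in Theorem~\ref{th:main}(a) cannot be improved. Both results use only deterministic drift fields common to all agents, so they also hold for the narrower disturbance class of \cite{source}.

\subsection{Actuation}
\begin{theorem}[Necessity of the threshold]\label{th:threshold}
Let $\rd$ be a probability density and let $M<K+M_*$, where $M_*=\infty$ is allowed. There are $\delta>0$ and a Borel field $g(x)$ with $|g|\le K$ such that, under the disturbance $g_i=g(x_i)$,
\[
\liminf_{T\to\infty}\frac1T\int_0^T\|\rho^N_t-\rd\|_1\,\dd t\ge\delta
\]
for every $N$, all initial positions and every admissible controller.
\end{theorem}
\begin{proof}
There is $\phi\in\mathcal T$ for which $\psi=D\Delta\phi+(K-M)|\nabla\phi|$ satisfies $\langle\rd,\psi\rangle>0$. If $M\ge K$, this follows from \eqref{eq:Mstar} and $M-K<M_*$. If $M<K$, take any nonconstant $\phi\in\mathcal T$, whose gradient is nonzero almost everywhere, and choose its sign so that $\langle\rd,\Delta\phi\rangle\ge0$.

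Let $g=K\nabla\phi/|\nabla\phi|$ where $\nabla\phi\ne0$, and $g=0$ elsewhere. It\^o's formula and $|u_i|\le M$ give
\[
\frac{\dd}{\dd t}\langle\rho^N_t,\phi\rangle\ge\langle\rho^N_t,\psi\rangle\ge\langle\rd,\psi\rangle-\|\psi\|_\infty\|\rho^N_t-\rd\|_1 .
\]
The time average of the left-hand side tends to zero, because $\phi$ is bounded. The claim follows with $\delta=\langle\rd,\psi\rangle/\|\psi\|_\infty$.
\end{proof}

By Theorems~\ref{th:main}(b) and~\ref{th:threshold}, objective \eqref{eq:objective} is achievable if and only if $M\ge K+M_*$.

\subsection{Accuracy}
The lower bound uses drifts confined to a cell of side $h$ and to a time interval of length comparable to $h^2$. Such a drift changes the local density by an amount of order $h$. The trajectories carry information of order $Nh^{n+2}$ about it, and when this number is small the controller cannot respond.

\begin{theorem}[Minimax lower bound]\label{th:lower}
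Let $t_0>0$. There are $c>0$ and $N_0$, depending only on $n,D,K,M,t_0$, with the following property. For every $N\ge N_0$, every $t\ge t_0$, all initial positions, every density $\rd$ and every admissible controller, there is a deterministic field $g(s,x)$ with $|g|\le K$ such that the disturbance $g_i(s)=g(s,x_i(s))$ gives
\[
\|\rho^N_t-\rd\|_1\ge cN^{-1/(n+2)} .
\]
\end{theorem}
\begin{proof}
In this proof $h=1/\lceil AN^{1/(n+2)}\rceil$, where $A\ge1$ is chosen below. Once $A$ is fixed, we take $N_0$ so large that $Nh^n\ge1$ and $h^2\le t_0/2$. We use Lemma~\ref{lem:density} with $B=M+K$ and $\tau_0=t_0/2$. Its constants depend neither on $A$ nor on the controller.

\emph{Step 1: a family of disturbances.} Fix a nonzero $\psi\in C_c^\infty((0,1)^n)$ with $|\psi|\le1$ and $|\nabla\psi|\le1$. Divide $\Omega$ into $h^{-n}$ cubes of side $h$. Let $\psi_j$ be the translate of $\psi(\cdot/h)$ supported in the $j$-th cube. For $0<\eta\le1$ put $I=[t-\eta h^2,t]$, and for $\theta\in\{0,1\}^{h^{-n}}$ define
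\[
g^\theta(s,x)=Kh\,\mathbf 1_I(s)\sum_j\theta_j\nabla\psi_j(x).
\]
Then $|g^\theta|\le K$. Let $\PP^\theta$ be the corresponding closed-loop law up to time $t$, and let $\rho^\theta$ be the mean density. These laws coincide up to time $t-\eta h^2$.

We have $\nabla P_\tau\psi_j-\nabla\psi_j=D\int_0^\tau\nabla P_r\Delta\psi_j\,\dd r$. For $\tau\le\eta h^2$ and $p=1,2$, \eqref{eq:smoothing} therefore gives
\begin{equation}\label{eq:bump}
\|\nabla P_\tau\psi_j-\nabla\psi_j\|_p\le C\sqrt\eta\,h^{n/p-1},\qquad\|\nabla P_\tau\psi_j\|_p\le Ch^{n/p-1}.
\end{equation}

\emph{Step 2: the effect of one cell.} Let $\theta,\theta'$ differ only in that $\theta_j=1$ and $\theta'_j=0$. Define
\[
Z^\theta=\frac1N\sum_i\int_I\nabla P_{t-s}\psi_j(x_i)\cdot\big(u_i+g^\theta(s,x_i)\big)\dd s ,
\]
and define $Z^{\theta'}$ in the same way. Applying \eqref{eq:ito} on $I$ under both laws, we get
\begin{equation}\label{eq:difference}
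\langle\rho^\theta_t-\rho^{\theta'}_t,\psi_j\rangle=\E^\theta\big[Z^\theta-Z^{\theta'}\big]+\big(\E^\theta Z^{\theta'}-\E^{\theta'}Z^{\theta'}\big).
\end{equation}
Since $c\le\rho^\theta_s\le C$ for $s\in I$, \eqref{eq:bump} shows that the first term on the right equals
\[
Kh\int_I\langle\rho^\theta_s,\nabla P_{t-s}\psi_j\cdot\nabla\psi_j\rangle\,\dd s\ge K\eta\,(c-C\sqrt\eta)\,h^{n+1}.
\]
We fix $\eta$ small, so that this is at least $c_1h^{n+1}$ with $c_1>0$.

\emph{Step 3: the response of the controller.} By Girsanov's theorem and Lemma~\ref{lem:density}, the relative entropy of the two laws is
\[
\mathrm{KL}(\PP^\theta\Vert\PP^{\theta'})=\frac1{4D}\sum_i\E^\theta\int_I|Kh\nabla\psi_j(x_i)|^2\dd s\le CNh^{n+2}\le CA^{-(n+2)} .
\]
Also $|Z^{\theta'}|\le(M+K)\int_I\langle\mu_s,|\nabla P_{t-s}\psi_j|\rangle\dd s$. By \eqref{eq:moment}, \eqref{eq:bump} and $Nh^n\ge1$, the root mean square of $Z^{\theta'}$ is at most $Ch^{n+1}$ under either law.

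Let $L,L'$ be the densities of the two laws with respect to $\PP^0$. The squared Hellinger distance $\E^0(\sqrt L-\sqrt{L'})^2$ is at most the relative entropy \cite[Section 2.4]{tsybakov}. Writing $L-L'=(\sqrt L-\sqrt{L'})(\sqrt L+\sqrt{L'})$ and applying the Cauchy--Schwarz inequality, we obtain
\[
\big|\E^\theta Z^{\theta'}-\E^{\theta'}Z^{\theta'}\big|\le CA^{-(n+2)/2}h^{n+1}.
\]
We fix $A$ so that this is at most $c_1h^{n+1}/2$. Then \eqref{eq:difference} is at least $c_1h^{n+1}/2$.

\emph{Step 4: averaging.} By the triangle inequality, for each $j$ the average of $|\langle\rho^\theta_t-\rd,\psi_j\rangle|$ over all $\theta$ is at least $c_1h^{n+1}/4$. The $\psi_j$ have disjoint supports and are bounded by one, so
\[
\|\rho^\theta_t-\rd\|_1\ge\sum_j|\langle\rho^\theta_t-\rd,\psi_j\rangle| .
\]
There are $h^{-n}$ cells. The average of the left-hand side over $\theta$ is thus at least $c_1h/4$, and some $g^\theta$ has the required property.
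\end{proof}

Since $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$ on $\Omega$, Theorems~\ref{th:main}(a) and~\ref{th:lower} determine the minimax error. If $M>K+M_*$, then for all $N\ge N_0$, $t\ge T$, $1\le p\le\infty$ and all initial positions,
\begin{equation}\label{eq:minimax}
cN^{-1/(n+2)}\le\inf_{|u_i|\le M}\ \sup_{|g_i|\le K}\|\rho^N_t-\rd\|_p\le CN^{-1/(n+2)} .
\end{equation}

\section{Applications}\label{sec:applications}
We evaluate the guarantees in two settings considered in \cite{source}, always with $D>0$.

\subsection{Heterogeneous oscillators}
On the circle, let $\rd\propto\exp(\kappa\cos2\pi x)$ with $\kappa\ge0$. The fields that hold $\rd$ stationary are $-2\pi D\kappa\sin2\pi x+b/\rd$ with $b\in\mathbb R$. Comparing their values at $x=\pm1/4$ shows that $b=0$ is optimal, so $M_*=2\pi D\kappa$. Suppose that the natural frequency and the coupling acting on each oscillator add up to at most $K$ in absolute value. Any input bound $M>K+2\pi D\kappa$ then suffices to hold the mean phase density within $CN^{-1/3}$ of the target after a fixed time.

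\subsection{Swarms on unknown terrain}
For planar robots and a positive Lipschitz target, Remark~\ref{rem:Mstar} shows that $M>K+D\|\nabla\log\rd\|_\infty$ suffices. The error is then at most $CN^{-1/4}$ after a fixed time, for any terrain forces and interactions whose sum is bounded by $K$. The controller uses about $N^{1/2}$ nodes, each sensing a region whose side is of order $N^{-1/4}$.

\section{Conclusions}\label{sec:conclusions}
For noisy first-order agents in a periodic or reflecting box, all drifts bounded by $K$ can be rejected in the large-population limit exactly when $M\ge K+M_*$. Strictly above this threshold, the best guaranteed error has order $N^{-1/(n+2)}$ in every $\LL^p$ norm. It is attained in fixed time by local feedback around a planned field.

Several questions remain open. At $M=K+M_*$, our upper bound $N^{-1/(2n+4)}$ does not match the lower bound. The fixed-time field \eqref{eq:plan} requires one centralized computation at time zero, while for the fully local controller of Theorem~\ref{th:main}(b) we prove an exponential transient only. Finally, the observers use exact and continuous position measurements. Sampled or noisy measurements, curved boundaries and underactuated agents would each require further analysis.

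\end{document}
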